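# Minimax Rates for Counterfactual Team Output in a CES Model with Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order Neyman-orthogonalization gives root-$n$ inference on counterfactuals when fixed effects can be estimated consistently, at a sufficient rate. We ask how much any method can achieve when they cannot. We study the log-normal CES model of team production of Bonhomme, Jochmans and Weidner, with bounded worker effects, a bounded number of articles per worker (at least one sole-authored), and known production parameters such that $1/\gamma$ is not a positive integer. Consider the average output of $N$ pairs of workers who are $D\geq2$ links apart in copies of a fixed co-authorship network. If the bound on the effects is at least $D$ times the bound on gaps between co-authors, the minimax rate is $N^{-\omega_D/2+o(1)}$. The exponent $\omega_D\in(0,1)$ is an escape probability of Brownian motion on the complex curve $e^x+e^y=1$, and it is of order $1/D$. No polynomial rate is attainable for unconnected pairs, or for output under random re-allocation on any network of bounded degree.

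## 1 Introduction

Many counterfactuals in panel and network models are averages of a nonlinear function of fixed effects. Bonhomme, Jochmans and Weidner (2024), henceforth BJW, show how to construct estimating equations for such targets that are orthogonal to any order $q$, in the sense of Mackey, Syrgkanis and Zadik (2018). Their estimators are root-$n$ consistent when the fixed effects are estimated faster than $n^{-1/(2(q+1))}$. They apply the method to a constant elasticity of substitution (CES) model of research collaborations (Ahmadpoor and Jones, 2019), and estimate what output would be if authors were paired at random.

However, the median author in that application has four publications. One would thus like to dispense with a consistent first step, perhaps by letting $q$ grow. BJW observe that their estimates of the production function settle down as $q$ increases. They also caution that, for other targets, the variance may diverge. This leaves open what can be learned about counterfactual teams when each worker is observed only a few times.

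We answer this question for bounded effects and known production parameters, excluding the exceptional case where the reciprocal of the substitution parameter is a positive integer. Suppose that the sample consists of $N$ copies of a network, and that the target is the average output of a given pair of workers. If the two have worked together, the rate is $N^{-1/2}$. If no chain of co-authors connects them, no polynomial rate is attainable, whatever the fixed number of articles they have written alone.

The main result concerns the intermediate case. If the two workers are $D\geq2$ links apart, and the bound on the effects leaves room for $D$ maximal gaps between co-authors, the minimax rate is $N^{-\omega_D/2+o(1)}$. The exponent is of order $1/D$ and depends on the network only through $D$. Hence one common co-author yields a polynomial rate, which no fixed number of sole-authored articles can do. The reason is geometric. The CES technology confines mean log-outputs to copies of the curve $e^x+e^y=1$. Brownian motion on the complex points of this curve is transient (Lyons and McKean, 1984; McKean and Sullivan, 1984), and $\omega_D$ is the probability that it escapes from a particular starting point.

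We obtain two further results in the same model. First, output under random re-allocation cannot be estimated at a polynomial rate on any network with a bounded number of articles per worker, however well connected. Second, the variance of BJW's order-$q$ moment is bounded for observed teams, has a finite geometric growth rate above one for other connected pairs, and exceeds every geometric bound for unconnected pairs.

Our analysis relates to work on exact moment restrictions (Bonhomme, 2012; Bonhomme, Jochmans and Weidner, 2026) and on approximate ones whose bias vanishes as a panel gets longer (Dhaene and Weidner, 2023; Beyhum, Dhaene, Pakel and Weidner, 2026). Here the data per worker stay bounded. The closest statistical results concern normal means that range over an interval (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Collier and Comminges, 2019). There, rates are governed by polynomial approximation of degree about $\log N/\log\log N$, which gives no polynomial rate for a function with a complex singularity. We show that a curved mean can overturn this conclusion.

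Our lower bounds use the duality of Donoho and Liu (1991) and Polyanskiy and Wu (2019). The latter also use complex analysis to obtain fractional exponents in models for counts. Our upper bound is an approximation theorem of Bernstein–Walsh type (see Siciak, 1962), proved by standard $L^2$ methods. To our knowledge, the link between transience and estimation rates in Gaussian models, and the network results, are new.

## 2 Problem statement and motivation

### 2.1 Setup

A network is a finite set of workers and articles. Each article has one or two authors, and every worker has at least one sole-authored article. The output of an article by worker $k$ alone, or by workers $k$ and $l$, is

$$\log Y=\log\eta_k+\sigma(1)\varepsilon,\qquad \log Y=\log\beta+\frac1\gamma\log\frac{\eta_k^\gamma+\eta_l^\gamma}{2}+\sigma(2)\varepsilon,$$

with independent standard normal errors. We treat $\theta=(\beta,\gamma,\sigma^2(1),\sigma^2(2))$ as known, with $\beta$ and both variances positive, and we assume throughout that

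$$\gamma\neq0,\qquad 1/\gamma\notin\{1,2,3,\ldots\}.\tag{2.1}$$

Let $a_k=\gamma\log\eta_k$. After a known affine transformation, log-outputs are independent normal variables with known variances and with means $a_k$ and $\log(e^{a_k}+e^{a_l})$, respectively. We work with these transformed outputs. Up to a known constant factor, the expected output of a team is $f(a_k,a_l)$, where

$$f(a,a')=(e^a+e^{a'})^{1/\gamma}.$$

When $1/\gamma$ is a positive integer, $f$ is a polynomial in $e^a$ and $e^{a'}$, and sole-authored articles give an unbiased estimator. This is why (2.1) excludes that case.

The fixed effects are unrestricted except that, for known $B,b>0$,

$$|a_k|\leq B\ \text{ for all workers},\qquad |a_k-a_l|\leq b\ \text{ for all co-authors}.\tag{2.2}$$

The minimax risk of a target $\mu$ is $\inf_{\widehat\mu}\sup\mathbb E|\widehat\mu-\mu|$, where the infimum is over all estimators and the supremum is over (2.2). We consider two targets.

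**Example: Output of a new team.** Fix a network and two distinct workers $k_0,k_1$ in it. Let $D\in\{1,2,\ldots,\infty\}$ be their distance in the co-authorship graph. We observe $N$ independent copies of the network, each with its own fixed effects, and wish to estimate

$$\mu^{\rm pair}=\frac1N\sum_{i=1}^Nf(a_{ik_0},a_{ik_1}).$$

We write $R_N^{\rm pair}$ for its minimax risk.

**Example: Random re-allocation.** We observe one network with $n$ workers, and wish to estimate

$$\mu^{\rm rand}=\binom n2^{-1}\sum_{k<l}f(a_k,a_l).$$

When every worker has a co-author, this is the counterfactual of BJW. We write $R_n^{\rm rand}$ for its minimax risk.

### 2.2 The role of co-authored articles

The expectation of a statistic of normal data is an entire function of the mean vector (Stefanski, 1989). The function $f$ is not entire, being singular where $a-a'=\mathrm i\pi$. With sole-authored articles only, one has to approximate $f$ by entire functions of $(a,a')$, at a large cost in variance.

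Now take two co-authors with gap $t=a_k-a_l$. Subtracting the log-output of their joint article from that of a sole-authored article by each gives a normal vector with mean

$$(x,y)=\big(t-\log(1+e^t),\,-\log(1+e^t)\big).\tag{2.3}$$

This point lies on the curve

$$\mathcal C=\{(x,y)\in\mathbb C^2:e^x+e^y=1\}.$$

We may now use entire functions of $(x,y)$, which form a much richer class than entire functions of $t$. The next section quantifies the gain.

## 3 Average effects in curved Gaussian models

### 3.1 Main result

Let $W_i\sim\mathcal N(z_i,\Sigma)$, $i=1,\ldots,N$, be independent, with $\Sigma$ known and positive definite. The fixed effects $z_i$ lie in a non-empty compact set $K\subset\mathbb R^d$. For continuous $h:K\to\mathbb R$, let $R_N(h)$ be the minimax risk of $N^{-1}\sum_ih(z_i)$.

**Assumption 1.**

*(i) $K$ is contained in $\mathcal Z=\{z\in\mathbb C^d:\Psi_1(z)=\cdots=\Psi_r(z)=0\}$, with $r<d$. The $\Psi_j$ are entire, satisfy $|\Psi_j(z)|\leq Ce^{C|z|}$, and have linearly independent differentials everywhere.*

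*(ii) There is a continuous plurisubharmonic function $U:\mathcal Z\to[0,1)$ that vanishes on $K$, such that $\{U\leq\rho\}$ is compact for all $\rho<1$.*

*(iii) Let $0<\rho<1$ and $0<c_1\leq c_2$. If $F$ is holomorphic near $\{U\leq\rho\}$, with $|F|\leq c_1$ on $K$ and $|F|\leq c_2$ on $\{U\leq\rho\}$, then $|F|\leq c_1(c_2/c_1)^{U/\rho}$ on $\{U\leq\rho\}$.*

Part (i) says that the means obey smooth restrictions of moderate growth. Part (ii) is the substantive condition. It fails when $\mathcal Z$ is a linear space, since bounded plurisubharmonic functions are then constant. Part (iii) is a two-constants inequality, which requires $U$ to be as large as possible.

Define

$$\omega(h)=\sup\big\{\rho\in(0,1]:h\text{ extends holomorphically to }\{U<\rho\}\big\},$$

with $\omega(h)=0$ if there is no such $\rho$. All proofs are in Appendix A.

**Theorem 1.** *Let Assumption 1 hold and let $0<\alpha<1/2$. If $\alpha<\omega(h)/2$, then $R_N(h)=O(N^{-\alpha})$, and this rate is attained by $N^{-1}\sum_ig_N(W_i)$ for some polynomial $g_N$. If $\alpha>\omega(h)/2$, then $\limsup_N N^\alpha R_N(h)=\infty$.*

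Note that the exponent does not depend on $\Sigma$.

### 3.2 Intuition and discussion

The following heuristic explains the exponent when $\mathcal Z$ is a curve. In that case $U(z)$ is the probability that Brownian motion on $\mathcal Z$, started at $z$, never reaches $K$.

Take a statistic with mean function $F$, bias $c_1$ and standard deviation $c_2$. Then $|F-h|$ is at most $c_1$ on $K$, and at most of order $c_2$ on large compact sets. Close to a singularity $z^*$ of $h$ it cannot be small, as $F$ is entire. Since $\log|F-h|$ is subharmonic, following Brownian motion from $z^*$ suggests that

$$1\lesssim c_1^{1-U(z^*)}c_2^{U(z^*)}.$$

Bias and sampling error balance when $c_2=c_1\sqrt N$, which gives $c_1\gtrsim N^{-U(z^*)/2}$. In the plane, Brownian motion is recurrent and the exponent is zero. Theorem 1 shows that, under Assumption 1, the obstruction to holomorphic extension is the only one that matters for the exponent.

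## 4 Application to team production

### 4.1 Notation and two useful lemmas

The map $(x,y)\mapsto e^x$ makes $\mathcal C$ the maximal abelian covering surface of $\mathbb C\setminus\{0,1\}$. Its covering transformations are the translations by $(2\pi\mathrm i\mathbb Z)^2$. We use the following theorem of Lyons and McKean (1984) and McKean and Sullivan (1984): *Brownian motion on this surface is transient.*

The function $t=x-y$ is a local coordinate at every point of $\mathcal C$. Formula (2.3) embeds the strip $S=\{|\operatorname{Im}t|<\pi\}$ in $\mathcal C$, and we identify $S$ with its image. Let $I=[-b,b]\subset S$, and define

$$P(z)=\Pr(\text{Brownian motion on }\mathcal C\text{ started at }z\text{ never hits }I).$$

**Lemma 1.** *$P$ is continuous, zero on $I$, and harmonic with values in $(0,1)$ elsewhere. For $0<\rho<1$, the set $\{P\leq\rho\}$ is compact and $\{P<\rho\}$ is connected. For every integer $D\geq1$, Assumption 1 holds with $\mathcal Z=\mathcal C^D$, $K=I^D$ and $U(z)=\max_jP(z_j)$.*

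For $2\leq D<\infty$, let

$$\omega_D=\omega_D(b)=\inf\Big\{\max_{j\leq D}P(t_j):\ t_1,\ldots,t_D\in S,\ \ e^{t_1+\cdots+t_D}=-1\Big\}.$$

**Lemma 2.** *We have $0<\omega_D\leq\omega_2<1$ and*

$$\frac{2\omega_2}{D}\leq\omega_D\leq\frac{\coth(b/2)}{D}.$$

*If $D$ is even, then $\omega_D=\min_{s\in\mathbb R}P(s+\mathrm i\pi/D)$. For fixed $B$, $\omega_D(B/D)\to0$ as $D\to\infty$.*

### 4.2 Output of a new team

We can now state our main result.

**Theorem 2.** *Consider any fixed network in the model of Subsection 2.1.*

*(i) If $D=1$, then $R_N^{\rm pair}=O(N^{-1/2})$.*

*(ii) If $2\leq D<\infty$ and $B\geq Db$, then*

$$\lim_{N\to\infty}\frac{\log R_N^{\rm pair}}{\log N}=-\frac{\omega_D}{2}.$$

*The upper bound $R_N^{\rm pair}\leq N^{-\omega_D/2+o(1)}$ holds for every $B$.*

*(iii) If $D=\infty$, then $N^\alpha R_N^{\rm pair}\to\infty$ for every $\alpha>0$.*

Given $b$, the exponent in Part (ii) is unaffected by the error variances, the number of articles, or the number of paths between the two workers. This contrasts with linear models, where the precision of estimated fixed effects reflects the whole connectivity structure (Jochmans and Weidner, 2019).

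**Example: Output of a new team (continued).** Take three workers with one sole-authored article each, and let the second have one joint article with each of the others. With these five articles per copy, the average output of the missing team can be estimated at rate $N^{-\omega_2/2+o(1)}$. If the two joint articles are replaced by a thousand sole-authored articles per worker, no polynomial rate is attainable.

**Remark 1.** (Estimated production parameters) All our lower bounds continue to hold when $\theta$ is unknown. The upper bound in Part (ii) continues to hold, in probability, when $\theta$ is replaced by a root-$N$ consistent estimator from an independent sample. See Appendix A.5.

### 4.3 Random re-allocation

In a large sparse network most pairs are far apart, so Theorem 2 suggests an exponent of zero for random re-allocation. The next result confirms this. It does not require the network to split into independent groups.

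**Theorem 3.** *In the model of Subsection 2.1, take any sequence of networks with $n$ workers in which each worker has at most $\Delta$ articles, for fixed $\Delta$. Then $n^\alpha R_n^{\rm rand}\to\infty$ for every $\alpha>0$.*

Hence, for BJW's counterfactual, a consistent first step cannot be traded for a higher order of orthogonality. With boundedly many articles per worker, no estimator has a polynomial rate uniformly over (2.2).

### 4.4 Variance of the orthogonalized moments

Return to a fixed network. Let $w_q$ collect the derivatives of its likelihood with respect to $a$, of orders $1$ to $q$, divided by the likelihood. Let $b_q$ collect the same derivatives of $f(a_{k_0},a_{k_1})$. Theorem 1 of BJW turns the moment $f-\mu$ into

$$u_q^*=f(a_{k_0},a_{k_1})-\mu+b_q^\top\,\mathbb E(w_qw_q^\top)^{-1}w_q.$$

The matrix is invertible because every worker has a sole-authored article. Let $V_q$ be the variance of $u_q^*$ at the true fixed effects.

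**Theorem 4.** *In the model of Subsection 2.1, at every value of the fixed effects:*

*(i) if $D=1$, then $\sup_qV_q<\infty$;*

*(ii) if $2\leq D<\infty$, then $1<\limsup_qV_q^{1/q}<\infty$;*

*(iii) if $D=\infty$, then $\limsup_qV_q^{1/q}=\infty$.*

In BJW's Neyman–Scott example, the variance for the logarithm of the fixed effect diverges factorially. Part (ii) describes a different regime, in which the target is singular but the variance grows at most geometrically.

## 5 Final remarks

In this paper we determine the rate exponent for counterfactual team output when worker effects cannot be consistently estimated. The results are asymptotic and concern the worst case over (2.2). They do not imply that BJW's reported estimates are far off. At their estimate $\gamma\approx0.41$, the singularity lies at an imaginary distance $\pi/\gamma\approx7.6$ in $\log\eta$, against an error standard deviation near $1.2$, so it may matter little at low orders.

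We have not evaluated $\omega_D$ numerically or determined the $N^{o(1)}$ factor. Our estimator comes from an existence argument and relies on normality. A practical implementation is left to future work.

# APPENDIX

## A Proofs

Constants $C$ may change from line to line. They never depend on $N$, $n$, $q$ or $\epsilon$. Besides transience, we use three published results.

**(H)** (Hörmander, 1965; Demailly, 1982.) Let $X$ be a Stein manifold of dimension $p$ with Kähler form $\varpi$, and let $\varphi$ be plurisubharmonic with $\mathrm i\partial\bar\partial\varphi\geq\varpi$. For every $\bar\partial$-closed $(p,1)$-form $g$ with $\int|g|^2e^{-\varphi}dV<\infty$, there is a $(p,0)$-form $g'$ with $\bar\partial g'=g$ and $\int|g'|^2e^{-\varphi}dV\leq C\int|g|^2e^{-\varphi}dV$. The constant does not depend on $\varphi$ or $g$.

**(OT)** (Ohsawa and Takegoshi, 1987.) Let $X$ be a Stein manifold of dimension $p$, $\varphi$ plurisubharmonic, and $\Psi$ holomorphic with $d\Psi\neq0$ on $X_0=\{\Psi=0\}$. For every holomorphic $(p-1)$-form $g$ on $X_0$ for which the right-hand side below is finite, there is a holomorphic $p$-form $g'$ on $X$ that equals $g\wedge d\Psi$ on $X_0$ and satisfies, for a universal $C$,

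$$\int_Xe^{-\varphi}(1+|\Psi|^2)^{-2}|g'\wedge\overline{g'}|\leq C\int_{X_0}e^{-\varphi}|g\wedge\bar g|.$$

**(LC)** (Le Cam's method.) Suppose that two priors induce data distributions with $1+\chi^2\leq e^2$, that the prior means of the target differ by $\Gamma$, and that its prior standard deviations are at most $s$. Then the minimax risk is at least $\Gamma/(4e^2)-s$. This holds because the two data distributions have overlap at least $1/(2e^2)$ (Tsybakov, 2009, Lemmas 2.6 and 2.7).

### A.1 Proof of Theorem 1

Assumption 1 is invariant under invertible real affine maps, so we take $\Sigma=\mathbb I_d$ and $0\in K$. For entire $F=\sum_mc_mz^m$, let

$$Q(F)=\int_{\mathbb C^d}|F|^2e^{-|z|^2/2},\qquad\|F\|^2=\sum_{m\neq0}m!\,|c_m|^2.$$

Monomials are orthogonal for $Q$. Hence $Q$ does not increase when we truncate $F$ or take real parts of its coefficients. By the Cauchy–Schwarz inequality,

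$$|F(z)-F(0)|\leq\|F\|\,e^{|z|^2/2}.\tag{A.1}$$

For a real polynomial $F$, let $g_F=\sum_mc_mH_m$, where $H_m$ are the monic Hermite polynomials. Then $g_F(z+\varepsilon)=\sum_m\partial^mF(z)H_m(\varepsilon)/m!$. So, as in Bargmann (1961),

$$\mathbb E_z\,g_F(W)=F(z),\qquad\mathbb E_z\,g_F(W)^2=\pi^{-d}\int_{\mathbb C^d}|F(z+w)|^2e^{-|w|^2}dw\leq e^{|z|^2}Q(F).\tag{A.2}$$

We first establish two lemmas.

**Lemma 3.** *Let Assumption 1(i) hold. Let $h$ be holomorphic on an open set $O\subset\mathcal Z$, and let $\chi\in C_c^\infty(O)$ equal one on an open set $O'$. Let $\psi\leq0$ be plurisubharmonic on $\mathcal Z$, with $\psi\geq-A$ on the support of $d\chi$ for some $A\geq0$. Then there is an entire $F$ with*

$$Q(F)\leq Ce^{2A},\qquad\int_{O'}|F-h|^2e^{-2\psi}dV\leq Ce^{2A}.$$

*The constant does not depend on $\psi$ or $A$, and depends on $h$ only through a bound for $|h|$ on the support of $\chi$.*

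*Proof.* Let $\mathcal Z_j=\{\Psi_1=\cdots=\Psi_j=0\}$, with $\mathcal Z_0=\mathbb C^d$. These are Stein manifolds. Set $\Theta_0=dz_1\wedge\cdots\wedge dz_d$, and define $\Theta_j$ on $\mathcal Z_j$ by $\Theta_j\wedge d\Psi_j=\Theta_{j-1}$. Each $\Theta_j$ is a nowhere vanishing holomorphic form of top degree.

Apply (H) on $\mathcal Z$ with $\varpi=\mathrm i\partial\bar\partial|z|^2/4$, $\varphi=2\psi+|z|^2/4$ and $g=\bar\partial(\chi h\Theta_r)$. The form $g$ is supported in the support of $d\chi$. We obtain a function $v$ such that $H=\chi h-v$ is holomorphic on $\mathcal Z$ and

$$\int_{\mathcal Z}|v|^2e^{-2\psi-|z|^2/4}\,|\Theta_r\wedge\overline{\Theta_r}|\leq Ce^{2A}.\tag{A.3}$$

As $\psi\leq0$, it follows that $\int|H|^2e^{-|z|^2/4}|\Theta_r\wedge\overline{\Theta_r}|\leq Ce^{2A}$.

Now use (OT) to extend $H$ from $\mathcal Z_j$ to $\mathcal Z_{j-1}$, for $j=r,\ldots,1$. At step $j$ take the plurisubharmonic weight $|z|^2/4+2\sum_{l>j}\log(1+|\Psi_l|^2)$. This gives an entire $F$ that equals $H$ on $\mathcal Z$, with

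$$\int_{\mathbb C^d}|F|^2e^{-|z|^2/4}\prod_j(1+|\Psi_j|^2)^{-2}\leq Ce^{2A}.$$

The first claim follows because $\prod_j(1+|\Psi_j|^2)^2\leq Ce^{|z|^2/4}$. The second follows from (A.3), because $F-h=-v$ on the relatively compact set $O'$. ∎

Next, with the infimum taken over real polynomials, define

$$\delta_h(\epsilon)=\inf_F\Big\{\sup_K|h-F|+\epsilon\|F\|\Big\}.$$

**Lemma 4.** *For every $\epsilon>0$ there are probability measures $\pi_\pm$ on $K$ with $\int h\,d(\pi_+-\pi_-)=\delta_h(\epsilon)$, such that the two mixtures $\int\mathcal N(z,\mathbb I_d)\,d\pi_\pm(z)$ have $\chi^2$ divergence at most $2\epsilon^2$ in both directions. Consequently,*

$$R_N(h)\geq\frac{\delta_h(N^{-1/2})}{4e^2}-\frac{\sup_K|h|}{\sqrt N}.\tag{A.4}$$

*Proof.* The map $h\mapsto\delta_h(\epsilon)$ is a seminorm on the continuous functions on $K$, and is bounded by the supremum norm. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ of total variation at most one with $\int h\,d\nu=\delta_h(\epsilon)$ and $|\int F\,d\nu|\leq\epsilon\|F\|$ for all real polynomials. Thus $\nu(K)=0$ and $\sum_m(\int z^md\nu)^2/m!\leq\epsilon^2$.

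The positive and negative parts of $\nu$ have equal mass, at most $1/2$. Complete each to a probability measure $\pi_\pm$ with an atom at $0$. The mixture densities then satisfy $p_\pm\geq\phi/2$, where $\phi$ is the standard normal density. Both divergences are therefore at most

$$2\int\frac{(p_+-p_-)^2}{\phi}=2\iint e^{z^\top z'}d\nu(z)\,d\nu(z')=2\sum_m\frac{(\int z^md\nu)^2}{m!}\leq2\epsilon^2.$$

For (A.4), take $\epsilon=N^{-1/2}$, draw the $z_i$ independently from $\pi_\pm$, and apply (LC) using $(1+2/N)^N\leq e^2$. ∎

**Upper bound.** Let $2\alpha<\rho<\rho'<\omega(h)$ and $\kappa=\rho-2\alpha$. Apply Lemma 3 with $O=\{U<\rho'\}$, $\chi=1$ near $\{U\leq\rho\}$, $O'=\{U<\kappa\}$, and $\psi=\frac12(U-1)\log N$. We can take $e^{2A}=N^{1-\rho}$, while $e^{-2\psi}\geq N^{1-\kappa}$ on $O'$. Hence

$$Q(F)\leq CN^{1-\rho},\qquad\int_{O'}|F-h|^2dV\leq CN^{-2\alpha}.$$

The mean-value inequality gives $\sup_K|F-h|\leq CN^{-\alpha}$. Truncate $F$ at a degree high enough to preserve this bound, take real parts of the coefficients, and let $g_N=g_F$. By (A.2),

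$$\sup_{z\in K}|\mathbb E_zg_N-h(z)|\leq CN^{-\alpha},\qquad\sup_{z\in K}\mathbb E_zg_N^2\leq CN^{1-2\alpha}.\tag{A.5}$$

The sample average of $g_N$ thus has bias and standard deviation $O(N^{-\alpha})$.

**Lower bound.** Suppose that $R_N(h)=O(N^{-\alpha})$. By (A.4) with $N=4^k$, there are polynomials $F_k$ with

$$\sup_K|F_k-h|\leq C2^{-2\alpha k},\qquad\|F_k\|\leq C2^{(1-2\alpha)k}.$$

Fix $\rho<1$. By (A.1) and Assumption 1(iii), $|F_{k+1}-F_k|\leq C_\rho2^{k(U/\rho-2\alpha)}$ on $\{U\leq\rho\}$. As $\rho$ is arbitrary, $F_k$ converges locally uniformly on $\{U<2\alpha\}$. The limit is holomorphic and equals $h$ on $K$. Hence $\omega(h)\geq2\alpha$. ∎

### A.2 Proof of Lemma 1

**Basic properties.** Exhaust $\mathcal C$ by relatively compact, smoothly bounded domains $\mathcal C_k\supset I$. Let $v_k$ equal one on $I$, vanish outside $\mathcal C_k$, and be harmonic in between. It is continuous, since all points of an arc are regular for the Dirichlet problem. We have $v_k\uparrow v=1-P$. So $v$ is harmonic off $I$, and it is continuous because $v_1\leq v\leq1$.

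Transience implies $v\not\equiv1$. As $\mathcal C\setminus I$ is connected, $0<v<1$ there. Finally, $P$ is subharmonic, since it is continuous, non-negative, and harmonic where it is positive.

**Decay along translations.** Let $\mathcal E$ denote the Dirichlet energy. By the Dirichlet principle, $\mathcal E(v_l-v_k)=\mathcal E(v_k)-\mathcal E(v_l)$ for $l>k$. Moreover, $\mathcal E(v_k)$ decreases to the capacity $c_I$, the infimum of $\mathcal E$ over compactly supported functions that are at least one on $I$. We have $c_I>0$ because $v$ is not constant. Every translate $\tau I$ under a covering transformation has the same capacity.

Suppose that $\min_{\tau I}v>\epsilon>0$ for infinitely many $\tau$. Given $k$, choose such a $\tau$ with $\tau I$ outside $\mathcal C_k$. By Dini's theorem, $v_l-v_k\geq\epsilon$ on $\tau I$ for large $l$. Thus $\mathcal E(v_k)-c_I\geq\epsilon^2c_I$ for every $k$, a contradiction. So $\min_{\tau I}v\to0$. By Harnack's inequality, $v\circ\tau\to0$ locally uniformly as $\tau\to\infty$.

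**Compactness and connectedness.** Remove from $\mathbb C\setminus\{0,1\}$ three small open punctured discs around $0$, $1$ and $\infty$, whose closures are disjoint and avoid the projection of $I$. The part $\mathcal C'$ of $\mathcal C$ above the remainder is the union of the translates of one compact set. By the previous step, $\{v\geq\epsilon\}\cap\mathcal C'$ is compact.

A loop around any puncture lifts to a non-zero translation. The rest of $\mathcal C$ is therefore a disjoint union of conformal half-planes, with boundary lines in $\mathcal C'$. On each of them $v$ is bounded and harmonic, so it is the Poisson integral of its boundary values. These values are below $\epsilon$, except on bounded subsets of finitely many of the lines. Hence $v\leq\epsilon$ on all but finitely many half-planes, and $v<2\epsilon$ outside a bounded subset of each of the others. So $\{v\geq2\epsilon\}$ is compact for every $\epsilon>0$.

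A component of $\{P<\rho\}$ that did not contain $I$ would be relatively compact, with $P$ harmonic inside and equal to $\rho$ on its boundary. This is impossible, so $\{P<\rho\}$ is connected.

**Assumption 1.** Part (i) holds with $\Psi_j=e^{x_j}+e^{y_j}-1$, and Part (ii) follows from the above. Part (iii) is an instance of the known product property of relative extremal functions, of which we give a direct proof.

Let $L=\log|F|-\log c_1-(U/\rho)\log(c_2/c_1)$. It is upper semicontinuous on the compact set $\{U\leq\rho\}$, and $L\leq0$ where $U\in\{0,\rho\}$. Suppose that its maximum is positive. Among the maximizers, choose $z^*$ with the largest Euclidean norm.

Let $J=\{j:P(z_j^*)=U(z^*)\}$. For $j\in J$, $P$ is harmonic and non-constant near $z_j^*$. So $P=U(z^*)+\operatorname{Re}w_j^{n_j}$ in some local coordinate $w_j$ centered there. Let $n_*=\prod_{j\in J}n_j$, and consider the analytic disc $w_j=\zeta^{n_*/n_j}$, $j\in J$, with the other coordinates held fixed. For small $\zeta$ we have $U=U(z^*)+\operatorname{Re}\zeta^{n_*}$ on it.

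Thus $L$ is subharmonic in $\zeta$ with a maximum at $0$, and so it is constant. By the choice of $z^*$, the norm $|z|$ then has a maximum at the center of a non-constant analytic disc, which is impossible. ∎

### A.3 Proof of Lemma 2

Complex conjugation and the exchange of $x$ and $y$ preserve $\mathcal C$ and $I$. So $P(t)=P(\bar t)=P(-t)$ on $S$. For $0<\tau<\pi$, let $\underline P(\tau)=\min_sP(s+\mathrm i\tau)$. By Lemma 1, the minimum is attained and lies in $(0,1)$. The set $\{P<\underline P(\tau)\}$ is connected, contains $I$, and avoids the two lines $\operatorname{Im}t=\pm\tau$ of $S$. Hence

$$\{P<\underline P(\tau)\}\subset\{t\in S:|\operatorname{Im}t|<\tau\}.\tag{A.6}$$

It follows that $\omega_D\geq\underline P(\pi/D)$. For even $D$, alternating $t_j=\pm s+\mathrm i\pi/D$ gives equality. Setting $t_3=\cdots=t_D=0$ gives $\omega_D\leq\omega_2=\underline P(\pi/2)<1$.

On the strip $0<\operatorname{Im}t<\pi/2$, $P$ is bounded and harmonic. It is non-negative on the lower edge and at least $\omega_2$ on the upper edge. So $P(t)\geq2\omega_2\operatorname{Im}t/\pi$ there, and $\omega_D\geq2\omega_2/D$.

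Next, $\omega_D\leq P(\mathrm i\pi/D)$. This is at most the probability that planar Brownian motion from $\mathrm i\pi/D$ leaves the strip $0<\operatorname{Im}t<\pi$ at a point outside $I$. The map $\tanh(t/2)$ sends that strip onto the upper half-plane, so this probability is

$$\frac2\pi\arctan\Big(\coth\frac b2\,\tan\frac{\pi}{2D}\Big)\leq\frac{\coth(b/2)}{D}.$$

Finally, by scaling, $\omega_D(B/D)$ is at most the probability that planar Brownian motion from $\mathrm i\pi$ leaves $\{|\operatorname{Im}t|<\pi D\}$ before hitting $[-B,B]$. This tends to zero by recurrence. ∎

### A.4 Proof of Theorem 2

We will use the following consequence of (2.1):

$$\text{if $H$ is holomorphic near a zero of $1+e^t$ and }(1+e^t)H'=\gamma^{-1}e^tH,\text{ then }H=0\text{ there}.\tag{A.7}$$

Indeed, in the coordinate $w=1+e^t$ the equation reads $w\,dH/dw=H/\gamma$, which no non-zero power series solves.

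On $\mathcal C^D$ let $T=t_1+\cdots+t_D$, and on $K=I^D$ let $h_0=(1+e^T)^{1/\gamma}$. The next lemma locates the singularity and gives a lower bound for all large $N$, not only along a subsequence.

**Lemma 5.** *Let $2\leq D<\infty$. Then $h_0$ extends holomorphically to $\{U<\omega_D\}$. For any $\Sigma$ and any $\rho\in(\omega_D,1)$, we have $\delta_{h_0}(\epsilon)\geq\epsilon^\rho$ for all small $\epsilon$.*

*Proof.* By (A.6) and $\omega_D\leq\underline P(\pi/2)$, the set $\Omega=\{P<\omega_D\}$ is a domain in $S$. By the maximum principle, it contains the interior of each Jordan curve in it, so it is simply connected. By the definition of $\omega_D$, $1+e^T$ has no zero on $\Omega^D=\{U<\omega_D\}$. It therefore has a holomorphic logarithm there that is real on $K$. This proves the first claim.

Suppose that the second claim fails along a sequence $\epsilon\to0$. By (A.1), there are then polynomials $F_\epsilon$ with $|F_\epsilon-h_0|\leq\epsilon^\rho$ on $K$, and $F_\epsilon=O(\epsilon^{\rho-1})$ on every compact set.

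Fix $0<\kappa<\rho-\omega_D$. Assumption 1(iii) on $\{U\leq\omega_D/2\}$ gives $F_\epsilon-h_0=O(\epsilon^{\rho-\kappa})$ on $\{U<\kappa\omega_D/2\}$, a neighborhood of $K$. Define the holomorphic functions on $\mathcal C^D$

$$E_{j,\epsilon}=(1+e^T)\frac{\partial F_\epsilon}{\partial t_j}-\gamma^{-1}e^TF_\epsilon,\qquad j=1,\ldots,D.$$

The same expressions vanish for $h_0$, so Cauchy's estimates give $E_{j,\epsilon}=O(\epsilon^{\rho-\kappa})$ on $K$. Also $E_{j,\epsilon}=O(\epsilon^{\rho-1})$ on $\{U\leq1-\kappa\}$. By Assumption 1(iii), $|E_{j,\epsilon}|\leq C\epsilon^{\rho-\kappa-U}$ on that set. Thus $E_{j,\epsilon}\to0$ locally uniformly on $O=\{U<\rho-\kappa\}$. The set $O$ is connected, and it contains a zero of $1+e^T$ because $\rho-\kappa>\omega_D$.

On the connected set $O\setminus\{e^T=-1\}$, the last display is a linear differential system for $F_\epsilon$, with locally bounded coefficients and forcing terms. As $F_\epsilon$ is bounded on $K$, Gronwall's inequality along paths shows that it is locally bounded on this set, uniformly in $\epsilon$. The maximum principle on small circles in $t_1$ extends local boundedness to all of $O$.

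By Montel's theorem, a subsequence converges to a holomorphic $H$ on $O$. This limit equals $h_0>0$ on $K$ and solves $(1+e^T)\partial H/\partial t_1=\gamma^{-1}e^TH$. By (A.7) it vanishes near a zero of $1+e^T$, and hence on all of $O$. This is a contradiction. ∎

**Part (i).** The output of a joint article by $k_0$ and $k_1$, times a known constant, is unbiased for $f$ and has bounded variance.

**Part (ii), upper bound.** Label the workers on a shortest path $0,\ldots,D$. Let $X_j$ be the transformed log-output of a sole-authored article by $j$, and $X_j'$ that of a joint article by $j-1$ and $j$. Let

$$W=(X_j-X_j',\ X_{j-1}-X_j')_{j=1}^D.$$

By (2.3), $W$ has mean $z\in I^D$, with $t_j=a_j-a_{j-1}$. The vector $(X_0,W)$ is an invertible linear function of $2D+1$ independent normal variables, so its covariance matrix is non-singular.

Choose $c$ such that $X_0-c^\top W$ is independent of $W$. A known multiple $\Lambda$ of $\exp((X_0-c^\top W)/\gamma)$ has mean $\exp((a_0-c^\top z)/\gamma)$ and a bounded second moment. We then have

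$$f(a_0,a_D)=\mathbb E(\Lambda)\,h(z),\qquad h(z)=e^{c^\top z/\gamma}h_0(z).\tag{A.8}$$

By Lemma 5, $\omega(h)\geq\omega_D$. For $\alpha<\omega_D/2$, take $g_N$ as in (A.5). By independence, $N^{-1}\sum_i\Lambda_ig_N(W_i)$ has bias and standard deviation $O(N^{-\alpha})$.

**Part (ii), lower bound.** We use a simple reduction. Suppose that the data are distributed as $\mathcal N(m_0+Mz,\Sigma_0)$, with $\Sigma_0$ positive definite. For small $s>0$, they can be generated from $W\sim\mathcal N(z,s^2\mathbb I)$ as

$$m_0+MW+\xi,\qquad\xi\sim\mathcal N(0,\Sigma_0-s^2MM^\top)\text{ independent of }W.\tag{A.9}$$

A lower bound based on observing $W$ thus applies to such data.

Assign worker $k$ to the layer $j(k)=\min\{\operatorname{dist}(k,k_0),D\}$. The layers of co-authors differ by at most one. For $z\in I^D$, let $T_j=t_1+\cdots+t_j$, with $T_0=0$, and set $a_k=T_{j(k)}$. This satisfies (2.2) because $B\geq Db$.

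The mean of every article is then of the form $T_j$, $T_j+\log2$, or $T_{j-1}-y_j$. All of these are affine in $z=(x_j,y_j)_j$. Moreover, $f(a_{k_0},a_{k_1})=h_0(z)$. By (A.9), (A.4) and Lemma 5, $R_N^{\rm pair}\geq N^{-\rho/2}/C$ for every $\rho\in(\omega_D,1)$ and all large $N$.

**Part (iii).** Fix $D'\geq2$ and replace $I$ by $[-B/D',B/D']$. For $z\in I^{D'}$, set $a_k=T_{D'}$ on the connected component of $k_1$, and $a_k=0$ elsewhere. Again (2.2) holds, all means are affine in $z$, and $f(a_{k_0},a_{k_1})=h_0(z)$. So $R_N^{\rm pair}\geq N^{-\rho/2}/C$ for every $\rho\in(\omega_{D'}(B/D'),1)$ and all large $N$. By Lemma 2, $\rho$ can be made arbitrarily small. ∎

### A.5 Proof of Remark 1

State the bounds (2.2) in terms of $\log\eta$, so that the set of admissible $\eta$ does not vary with $\theta$. For each $\vartheta$ on a grid of mesh $N^{-1/2}$, consider statistics of the data from one copy. Choose one that minimizes, to within $N^{-1/2}$, its maximal bias plus $N^{-1/2}$ times its maximal standard deviation under $\vartheta$.

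Let $\alpha<\omega_D/2$. This minimum is $O(N^{-\alpha})$ uniformly over $\vartheta$ near $\theta$. To see this, repeat the construction in (A.5) and (A.8), keeping $U$, $\chi$ and the coordinates fixed at their values for $\theta$. The manifold $\mathcal C^D$ does not depend on $\vartheta$, and the set of means stays inside $\{U\leq\kappa/2\}$. The functions $h$ are holomorphic on $\{U<\omega_D\}$ and uniformly bounded on the support of $\chi$. For $\Sigma$ near $\mathbb I_d$, the weight in (A.2) becomes a multiple of $\exp(-\bar w^\top\Sigma^{-1}w)$, so the second moment is still at most $CQ(F)$.

Now round the estimator of $\theta$ to the grid, and average the corresponding statistic. Condition on a rounded value $\vartheta$ with $|\vartheta-\theta|\leq CN^{-1/2}$. Under $(\vartheta,\eta)$ the error is $O_P(N^{-\alpha})$. The same holds under $(\theta,\eta)$, because the $\chi^2$ divergence between the two normal sample distributions is bounded and the two targets differ by $O(N^{-1/2})$. ∎

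### A.6 Proof of Theorem 3

Fix $0<\rho<\min\{\alpha,1/2\}$. By Lemma 2, we can choose $D\geq2$ with $B/D\leq b$ and $\omega_D(B/D)<\rho$. Replace $I$ by $[-B/D,B/D]$.

A ball of radius $D$ in the co-authorship graph has at most $v=(\Delta+1)^D$ workers, and a ball of radius $2D$ has at most $v^2$. A greedy selection therefore gives at least $n/v^2$ disjoint balls of radius $D$.

**Priors within one ball.** Let $j(k)$ equal $D$ minus the distance from $k$ to the center. For a level $J\in\{0,\ldots,D\}$ and $z\in I^D$, set

$$a_k=T_{\min\{j(k),J\}},\qquad H_J(z)=\sum_{k\text{ in the ball}}f(a_k,0).$$

Workers with $j(k)=0$ have $a_k=0$. So only articles with all authors in the ball have means that depend on $z$. There are at most $v\Delta$ of them, and their means are affine in $z$ with bounded coefficients. Hence (A.9) applies with a single $s$ for all balls, levels and $n$.

For this $s$, apply Lemma 4 to $h_0$ with $\epsilon=n^{-1/2}$, and let $\nu=\pi_+-\pi_-$. By Lemma 5, $\int h_0\,d\nu\geq n^{-\rho/2}$ for large $n$. Let $n_J\geq1$ be the number of workers in the ball with $j(k)\geq J$. Since $H_J-H_{J-1}=n_J\{f(T_J,0)-f(T_{J-1},0)\}$, we have

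$$h_0-f(0,0)=\sum_{J=1}^D\frac{H_J-H_{J-1}}{n_J}.$$

Each ball therefore has a level $J$ with $|\int H_J\,d\nu|\geq n^{-\rho/2}/(2D)$. Use that level. If the integral is negative, exchange $\pi_+$ and $\pi_-$ for that ball.

**Priors on the network.** Let $\bar f$ be the maximum of $f$ on $[-B,B]^2$, and select

$$M=\left\lfloor\frac{n^{1-\rho/2}}{8Dv^2\bar f}\right\rfloor$$

of the balls, which is possible for large $n$. Draw their $z$'s independently from $\pi_+$ under the first prior, and from $\pi_-$ under the second. Set $a_k=0$ outside the selected balls. Both priors satisfy (2.2), and the induced data distributions have $1+\chi^2\leq(1+2/n)^M\leq e^2$.

Let $n'\leq vM$ be the number of workers in selected balls, so that $n'\leq n/2$ for large $n$. In $\sum_{k<l}f(a_k,a_l)$, pairs with no member in a selected ball contribute a constant. Pairs with one such member contribute $(n-n')\sum_{\rm balls}H_J$. The remaining pairs contribute between $0$ and $n'^2\bar f$. The two prior means of this sum thus differ by at least

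$$\frac{Mn^{1-\rho/2}}{4D}-v^2M^2\bar f\geq\frac{Mn^{1-\rho/2}}{8D}.$$

So the prior means of $\mu^{\rm rand}$ differ by at least $n^{-\rho}/C$.

Changing $z$ in one ball changes $\mu^{\rm rand}$ by $O(1/n)$. By the Efron–Stein inequality, its prior variances are $O(1/n)$. Since $\rho<1/2$, (LC) gives $R_n^{\rm rand}\geq n^{-\rho}/C$ for large $n$. ∎

### A.7 Proof of Theorem 4

Let $a^0$ be the true fixed effects, and let $g_q=u_q^*+\mu$, evaluated at $a^0$. Since $\mathbb E_{a^0}(g_qw_q)=b_q$, the function $a\mapsto\mathbb E_ag_q$ agrees with $f$ to order $q$ at $a^0$. Any other square-integrable statistic with this property has $g_q$ as its projection on the span of $1$ and $w_q$, and so has variance at least $V_q$ (Bhattacharyya, 1946). Part (i) follows, since an unbiased statistic with finite variance exists when $D=1$.

**Part (ii), upper bound.** Use (A.8), and let $z^0\in\mathcal C^D$ correspond to $a^0$. Normalize so that $\Sigma=\mathbb I$ and $z^0$ is the origin. By transience, $\mathcal C$ has a Green function $G>0$, with $G(z_j,z_j^0)=-\log|t_j-t_j^0|+O(1)$ near its pole.

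Apply Lemma 3 on a small neighborhood of $z^0$, with $\chi=1$ near $z^0$ and

$$\psi=(q+D)\max_j\{-G(z_j,z_j^0)\}.$$

We can take $A\leq C(q+D)$, so $Q(F)\leq C^q$. Moreover, $|F-h|^2|t-t^0|^{-2(q+D)}$ is integrable near $t^0\in\mathbb C^D$. This forces $F-h=O(|t-t^0|^{q+1})$.

Truncate $F$ at degree $q$ and take real parts of the coefficients. Then the mean of $\Lambda g_F(W)$ agrees with $f$ to order $q$ at $a^0$. By (A.2), its variance is at most $C^q$. Hence $V_q\leq C^q$.

**Part (ii), lower bound.** Let $a_k(\zeta)=a_k^0+\zeta j(k)$, with the layers of Appendix A.4. Gaps between co-authors change by $0$ or $\pm\zeta$. So the mean vector extends holomorphically to $\zeta\in S$, as does $\Phi_q(\zeta)=\mathbb E_{a(\zeta)}g_q$. Writing $\Phi_q(\zeta)-\Phi_q(0)$ as the covariance of $g_q$ with the normal likelihood ratio shows that it is $O(V_q^{1/2})$ on compact subsets of $S$.

The function $\Phi_q$ agrees to order $q$ at zero with $\Phi(\zeta)=f(a_{k_0}^0,a_{k_1}^0+D\zeta)$. The strip $S$ contains the point $(\mathrm i\pi+a^0_{k_0}-a^0_{k_1})/D$. So, by (A.7), $\Phi$ has no holomorphic extension to $S$.

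The coordinate $w=\tanh(\zeta/4)$ maps $S$ onto the unit disc. The power series of $\Phi$ in $w$ thus has radius of convergence $r_0<1$. Its $q$th coefficient equals that of $\Phi_q$, which by Cauchy's estimate is at most $C_rV_q^{1/2}r^{-q}$ in absolute value, for every $r<1$. Hence $\limsup_qV_q^{1/(2q)}\geq1/r_0>1$.

**Part (iii).** Add $\zeta$ to all effects in the connected component of $k_1$. The mean vector is affine in $\zeta$, so the same Cauchy estimate, now in the coordinate $\zeta$, holds for every $r<\infty$. By (A.7), the series of $f(a_{k_0}^0,a_{k_1}^0+\zeta)$ has a finite radius of convergence. Hence $\limsup_qV_q^{1/q}=\infty$. ∎
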